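# Optimal Worst-Case Error in Three Dimensional Moving Path Following for Turn-Limited Vehicles on Paths with a Curvature Margin

Claude

*Autonomous unpublished manuscript*

**Abstract** — This paper determines how closely a vehicle with constant airspeed and bounded turn rate can follow a space curve attached to a moving frame, when the wind and the velocity of the frame are unknown. Lengths are measured in turning radii, after allowing for bounded autopilot error and frame rotation. Suppose the path has curvature at most $1/r$, and the speed of the air relative to the frame is at most $u$ times the airspeed, with $u<\min\{1,(r-1)/5\}$. The smallest ultimate error that can be guaranteed on all such paths is exactly $u(\arcsin u+\chi)$, where $\chi$ solves a scalar equation and vanishes for straight paths. One explicit controller attains this value from every initial state and for all these $u$ at once, without knowing $u$. On a circle of radius $r$, no causal controller does better. When the frame motion is smooth and known, a second result treats each bounded smooth path that can be flown with uniform speed and turn-rate margins. Its optimal peak error under small gusts is asymptotic to $u^2/\mu_0$, where $\mu_0$ is the least spare cross-track acceleration.

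## I. Introduction

### A. Motivation

In Moving Path Following (MPF), a vehicle must follow a curve that is carried by a moving target. For fixed-wing aircraft and many underwater vehicles this has to be done by steering, since the vehicle cannot stop. Jain, Borges de Sousa and Aguiar [1] gave a three dimensional MPF law for such vehicles and studied its Input-to-State Stability (ISS) with respect to autopilot errors and wind. Their analysis is regional, takes the target motion as known, and places no limit on the commanded turn rate.

An ISS estimate says that the error is bounded by some function of the disturbance. To size a flight corridor, or to judge a guidance law, one needs the smallest such function. Once the turn rate is limited, this function is positive, because a gust or a target maneuver can reverse faster than the vehicle can turn. This paper computes it and constructs a controller that attains it at every disturbance level in a stated range.

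### B. Related Work

MPF laws for aircraft were developed in [2] and extended to three dimensions in [3]. The design in [1] builds on the geometric path following method of [4] and on the parallel transport frame [5], which is also used here. These works establish convergence, and give no lower bound valid for all controllers.

For planar vehicles with bounded curvature, Balluchi et al. [6] introduced a sliding mode path tracking law. Xue and Yong [7] recently made it robust to multiplicative errors in speed and turn rate. Those errors do not push the vehicle sideways, and can be rejected completely. Worst-case tracking bounds under more general disturbances are computed numerically by Hamilton–Jacobi methods [8] or sum-of-squares programming [9]. Bohn, Hess and Hohmann [10] obtain them by constructing barriers in a captivity-escape game. In these methods the controller is synthesized for a prescribed disturbance bound.

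The closest classical results concern the planar homicidal chauffeur and surveillance-evasion games [11], [12]. Their barriers are involutes of circles. The planar curve in Section III is such an involute, and no novelty is claimed for it. The difficulty in space is that the gust, the path curvature and the error can point in three different directions of the normal plane, while the vehicle has a single turn budget.

Two further ideas are borrowed. Defining a feedback through nested sets is the implicit Lyapunov function method [13], [14]. Errors of quadratic order are familiar from homogeneous second-order sliding modes [15]. The issue here is the optimal function itself.

### C. Contributions

The results differ from the existing literature as follows.

1. Theorem 1 gives the optimal disturbance-to-error gain over all space curves of curvature at most $1/r$, for $u<\min\{1,(r-1)/5\}$. For $r\ge6$ this covers every disturbance level below the airspeed. No linearization is involved.
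2. A single controller attains this entire gain function. It respects the turn-rate limit, works from every initial state, and needs neither the target velocity, nor the wind, nor their actual size.
3. Theorem 2 treats known smooth target motion, as in [1]. It gives the sharp small-gust constant for each bounded smooth path with uniform speed and turn-rate margins.

The main tool is a family of invariant sets whose sections, at fixed heading, are discs. Their invariance reduces to an inequality between two points of the planar involute.

Section II formulates the problem. Section III treats unknown target motion and Section IV known target motion. Section V evaluates the bound, and Section VI concludes.

*Definitions and Notations –* Vectors are boldface and $\|\cdot\|$ is the Euclidean norm. Disturbances are measurable, and their suprema $\|\cdot\|_\infty$ and upper limits are essential ones. Differential relations hold almost everywhere.

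## II. MPF Problem Formulation

The vehicle has position $\mathbf p$, unit heading $\mathbf w$ and constant airspeed $v$. In an inertial frame,

$$\dot{\mathbf p}=v\mathbf w+\boldsymbol\eta,\qquad \dot{\mathbf w}=(\bar{\boldsymbol\omega}+\tilde{\boldsymbol\omega})\times\mathbf w .$$

Here $\boldsymbol\eta$ is the wind, the command satisfies $\|\bar{\boldsymbol\omega}\|\le\omega_{\max}$, and the autopilot error satisfies $\|\tilde{\boldsymbol\omega}\|\le\epsilon_a$.

The target frame $\{T\}$ has linear velocity $\mathbf v_t$ and angular velocity $\boldsymbol\omega_T$. Let $\mathbf x$ be the position of the vehicle in $\{T\}$. With all vectors resolved in $\{T\}$,

$$\dot{\mathbf x}=v\mathbf w+\mathbf d,\qquad \dot{\mathbf w}=(\bar{\boldsymbol\omega}+\tilde{\boldsymbol\omega}-\boldsymbol\omega_T)\times\mathbf w,\qquad \mathbf d:=\boldsymbol\eta-\mathbf v_t-\boldsymbol\omega_T\times\mathbf x. \tag{1}$$

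Thus $\mathbf d$ is the velocity of the air relative to $\{T\}$ at the vehicle. Bounds on $\mathbf d$ are required along the vehicle's motion. For a translating frame, $\mathbf d$ is simply the wind minus the target velocity.

In Section III we assume $\|\boldsymbol\omega_T\|\le\epsilon_T$ and set $\Omega=\omega_{\max}-\epsilon_a-\epsilon_T$. In Section IV, where $\boldsymbol\omega_T$ is known, we set $\Omega=\omega_{\max}-\epsilon_a$. In both cases $\Omega>0$, and **units are chosen so that $v=\Omega=1$**. The unit of length is the turning radius $v/\Omega$.

### A. MPF Position Error Kinematics

The path is a $C^2$ curve $\mathbf p_d(s)$, $s\in\mathbb R$, fixed in $\{T\}$ and parameterized by arc length. It may be closed or self-intersecting. Let $\{\mathbf f_1,\mathbf f_2,\mathbf f_3\}$ be its parallel transport frame and $\mathbf k=d\mathbf f_1/ds$ its curvature vector. The subscript $1$ denotes the component along $\mathbf f_1$, and $\perp$ denotes the pair of components along $\mathbf f_2,\mathbf f_3$.

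The virtual point $s(t)$ is a continuous solution of $(\mathbf x-\mathbf p_d(s))\cdot\mathbf f_1(s)=0$. The position error is $\mathbf y=(\mathbf x-\mathbf p_d(s))_\perp$. While $\|\mathbf k\|\|\mathbf y\|<1$, the implicit function theorem continues $s(t)$ uniquely from position measurements alone.

### B. MPF Attitude Error Kinematics

Let $\theta$ be the angle between $\mathbf w$ and $\mathbf f_1$. For $\theta<\pi/2$ write

$$\mathbf z=\mathbf w_\perp=z\,\mathbf m,\qquad z=\sin\theta,\qquad C=\cos\theta,\qquad\|\mathbf m\|=1 .$$

Since $d\mathbf f_i/ds=-(\mathbf k\cdot\mathbf f_i)\mathbf f_1$ for $i=2,3$,

$$\dot{\mathbf y}=\mathbf z+\mathbf d_\perp,\qquad \dot{\mathbf z}=(\dot{\mathbf w})_\perp-\dot s\,C\,\mathbf k,\qquad \dot s=\frac{C+d_1}{1-\mathbf k\cdot\mathbf y}. \tag{2}$$

For the lower bounds, the unknown angular velocities are chosen to oppose the command. That is, $\tilde{\boldsymbol\omega}=-\epsilon_a\bar{\boldsymbol\omega}/\omega_{\max}$ and, in Section III, $\boldsymbol\omega_T=\epsilon_T\bar{\boldsymbol\omega}/\omega_{\max}$. The turn rate left to the controller is then at most $1$. A *causal controller* is any rule that, under this choice, assigns to each velocity disturbance a motion whose restriction up to time $t$ depends only on the disturbance up to time $t$. It may have memory, know the disturbance bound and measure the disturbance.

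**Problem 1** (Optimal MPF gain). Find the smallest bound on $\|\mathbf y\|$ that can be guaranteed against disturbances of size $u$, and find one controller that achieves it without knowing $u$.

## III. 3D Moving Path Following with Unknown Target Motion

**Assumption 1.** The path satisfies $\|\mathbf k\|\le1/r$ for some $r\in(1,\infty]$, and

$$\|\mathbf d\|_\infty<\bar u:=\min\{1,(r-1)/5\}.$$

**Definition 1** (Optimal radius). For $0<u<\bar u$ let $\beta=\arcsin u$, and define $\chi\in(0,\pi/2)$ and $R$ by

$$r=\cos\beta+u(\beta+\chi+\cot\chi),\qquad\boxed{R(u)=u(\beta+\chi).} \tag{3}$$

For $r=\infty$ set $\chi=0$, so that $R(u)=u\arcsin u$. Set $R(0)=0$.

The function $\chi+\cot\chi$ decreases from $\infty$ to $\pi/2$. Since $r>1+5u$, its required value is at least $5+\tan(\beta/2)-\beta\ge6-\pi/2$, which exceeds $4+\arctan\frac14$. Hence $\chi$ is well defined, and

$$\tan\chi\le\tfrac14,\qquad \beta+\chi\le1.82,\qquad R\le1.82u. \tag{4}$$

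For finite $r$ we have $u\cot\chi=r-\cos\beta-R\ge(r-1)/2$. So $R(u)=O(u^2)$ for every $r$.

### A. The Planar Barrier

For finite $r$, consider the involute

$$\varrho e^{i\vartheta}=1+e^{i\alpha}\big(\ell(\alpha)-iu\big),\qquad \ell(\alpha)=r-\cos\beta+u(\chi-\alpha),\qquad-\beta\le\alpha\le\beta+2\chi .$$

On this interval $\ell\ge u\cot\chi\geq4u$. With $\delta=\alpha-\vartheta$, two equivalent forms are

$$\varrho e^{-i\delta}=\ell+\cos\alpha-i(u+\sin\alpha), \tag{5}$$

$$\varrho=e^{-i\vartheta}+e^{i\delta}(\ell-iu). \tag{6}$$

**Property 1.** The involute is a graph $\varrho=r+Y(\vartheta)$ over $[-\beta,\beta]$. The function $Y$ is analytic in $(\vartheta,u)$ and decreases from $R$ to $-R$, while $\delta$ increases strictly from $0$ to $2\chi$. With $S=\tan\delta$ and $G=-\partial_\vartheta Y$,

$$G=(r+Y)S=\sin\vartheta+S\cos\vartheta+u\sqrt{1+S^2}, \tag{7}$$

$$0\le S\le\tfrac8{15},\qquad 0\le G\le\Gamma:=\tfrac8{15}(1+4u),\qquad 0<\partial_uY\le\tfrac{17}{15}R'(u). \tag{8}$$

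*Proof.* If $\cos\alpha\le0$, then $\beta\ge\pi/2-1/2$ and $\ell\ge4u>1$. So $\ell+\cos\alpha>0$ always, and (5) defines $\delta\in[0,\pi/2)$.

Differentiating the involute gives $\varrho_\alpha=-\ell\sin\delta$ and $\varrho\vartheta_\alpha=\ell\cos\delta>0$. The real part of (6) then gives $\varrho\delta_\alpha=\cos\vartheta+u\sin\delta$. By (3), the endpoints are $(r+R)e^{-i\beta}$ and $(r-R)e^{i\beta}$. This proves the first assertions and $G=\varrho S$.

The imaginary part of (5), divided by $\cos\delta$, completes (7). Since $\tan2\chi\le8/15$ and $\sec2\chi\le17/15$, the first two bounds in (8) follow.

Differentiating (3) yields

$$R'=\tan\beta+\tan\chi+(\beta+\chi)\sec^2\chi>2\beta+2\chi,$$

and, at fixed $\alpha$, $\partial_u\ell=R'-\beta-\alpha$. Now differentiate $\varrho\cos(\alpha-\vartheta)=\ell+\cos\alpha$ in $u$ at fixed $\vartheta$. The terms containing $\partial_u\alpha$ cancel by (5). What remains is $\cos\delta\,\partial_uY=R'-\beta-\alpha\in(0,R']$. ∎

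For $r=\infty$ set $\delta=S=0$ and $Y=\cos\vartheta-\cos\beta-u\vartheta$. Then $Y(\mp\beta)=\pm R$ and $G=u+\sin\vartheta$, and (8) is immediate.

For $0\le\theta\le\beta$, let the subscripts $\pm$ denote values at $\vartheta=\pm\theta$. Define

$$A=\tfrac12(Y_--Y_+)\ge0,\qquad B=\tfrac12(Y_-+Y_+),\qquad q=A/z,$$

with $q$ extended continuously to $\theta=0$. Note that $A(\beta)=R$ and $B(\beta)=0$. For finite $r$ also put

$$P=r+B,\qquad S_m=\tfrac12(S_++S_-),\qquad j=\tfrac12(S_+-S_-)\ge0,$$

$$D=q^2-G_+G_-,\qquad E=PS_m-qC+Aj .$$

The next inequality is what allows the planar curve to be lifted to space.

**Property 2.** For finite $r$ and $0\le\theta<\beta$, one has $B>0$, $D\ge0$ and

$$2\sigma BE\le A^2+\tfrac{11}4uD\qquad\text{for all }\sigma\in[0,\tfrac34]. \tag{9}$$

*Proof.* *Step 1: Two-point identities –* Write $\delta_\pm=\varphi\pm\psi$ and set

$$a=\tan\varphi,\quad b=\tan\psi\in[0,a],\quad\Delta=\theta+\psi,\quad\Lambda=P-C,\quad\zeta=\frac{\cos\psi}{\cos\varphi}=\sqrt{\frac{1+a^2}{1+b^2}} .$$

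Then $\alpha_\pm=\varphi\pm\Delta$ and $\ell_\pm=\ell_m\mp u\Delta$, where $\ell_m=\ell(\varphi)$. The half-sum and half-difference of (6) at the two points give

$$\Lambda=e^{i\varphi}\cos\psi\,[\ell_m-iu(1+\Delta b)],\qquad -A+iz=ib\Lambda-\frac{u\Delta e^{i\varphi}}{\cos\psi}.$$

Therefore

$$a\ell_m=u(1+\Delta b),\qquad\Lambda=\zeta\ell_m,\qquad\zeta A=u\Delta,\qquad z+aA=b\Lambda. \tag{10}$$

Since $\ell_m\ge u(\cot\chi+\Delta)$ and $b\le a$, the first identity implies $a\le\tan\chi\le1/4$. In particular $\Delta\le1.82$.

*Step 2: Bounds on $B$ –* By (10) and the definition of $\ell$,

$$B=C-\cos\beta+u(\chi-\varphi)+\ell_m(\zeta-1)>0 .$$

Moreover $\ell_m(\zeta-1)\le\ell_ma^2/2=ua(1+\Delta b)/2\le0.73ua\le u\varphi$. Hence $B\le1-\cos\beta+u\chi\le u(u+\frac14)$, and so

$$B\le\tfrac54u,\qquad B\le\tfrac14uP. \tag{11}$$

For the remaining claims it suffices, by continuity, to take $\theta>0$. Then $b>0$.

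*Step 3: Lower bound on $q$ –* By (10), $a\Lambda\Delta=\zeta^2A(1+\Delta b)$ and $\Lambda\psi=(z+aA)\psi/b$. Thus

$$A\Big[\zeta^2(1+\Delta b)-a^2\frac\psi b\Big]=a\Big(\Lambda\theta+z\frac\psi b\Big).$$

Use $1-b^2/3\le\psi/b\le1$ and $z\ge\theta C$. The right side is at least $aP\theta(1-b^2/3)$. The bracket is at most

$$1+(1+a^2)\theta b+\frac{a^2b^2}3\le1+\frac{\theta^2}6+\Big[\frac32(1+a^2)^2+\frac{a^2}3\Big]b^2\le\frac\theta z(1+1.715b^2),$$

because $\theta/z\ge1+\theta^2/6$. Consequently

$$q\ge aP(1-2.05b^2). \tag{12}$$

*Step 4: Conclusion –* The addition formula for the tangent gives

$$j=\frac{b(1+a^2)}{1-a^2b^2}\le\frac{16}{15}b,\qquad S_m=a+abj,\qquad S_+S_-\le a^2-b^2(1-a^4).$$

Since $G_+G_-=(P^2-A^2)S_+S_-$, inequality (12) yields

$$D\ge P^2b^2(1-a^4-4.1a^2)\ge0.73P^2b^2 .$$

Also $q(1-C)\le qz^2=Az$, so (12) gives $E\le0.8Pb^2+A(z+j)$. By (10), $z\le Pb$. Using (11),

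$$2\sigma BE\le1.2BPb^2+A^2+\tfrac9{16}B^2(z+j)^2\le A^2+\Big[0.3+\tfrac9{16}\big(\tfrac54+\tfrac4{15}\big)^2\Big]uP^2b^2 .$$

The last bracket is less than $1.6$, whereas $\frac{11}4\cdot0.73>2$. ∎

### B. The Control Law

**Definition 2** (Disc sets). For $X=(\mathbf y,\mathbf z)$ with $z\le u$, let

$$h(X,u)=\|\mathbf y+A(\theta)\mathbf m\|-B(\theta),\qquad K_u=\{X:\ z\le u,\ h(X,u)\le0\}.$$

At a fixed heading, the section of $K_u$ is the disc whose diameter joins $Y_+\mathbf m$ to $-Y_-\mathbf m$. On $K_u$,

$$\|\mathbf y\|\le A+B=Y_-\le R(u),\qquad\theta\le\arcsin u. \tag{13}$$

For a straight path, $K_u$ is simply $\{\|\mathbf y+u\theta\mathbf m\|\le\cos\theta-\cos\beta\}$.

**Property 3.** On the open set $\mathcal D=\bigcup_{u<\bar u}K_u$ there is a continuous function $U\geq0$, vanishing only at $0$, such that $K_u=\{U\le u\}$. It is smooth outside

$$\Sigma=\{U=z\}=\{X\in\mathcal D:\ \mathbf y=-R(z)\mathbf m\}.$$

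*Proof.* For a unit vector $\mathbf n$, put $c=\mathbf n\cdot\mathbf m$ and $\lambda_\pm=(1\pm c)/2$. Then

$$h=\max_{\|\mathbf n\|=1}\big[\mathbf n\cdot\mathbf y-\lambda_+Y_+-\lambda_-Y_-\big]. \tag{14}$$

By (8), $h$ is strictly decreasing in $u$. If $z>0$, then $h(X,z)\ge0$. If $z=0$, then $h(X,u)\to\|\mathbf y\|$ as $u\to0$. So each nonzero $X\in\mathcal D$ determines a unique zero $U(X)$ of $h(X,\cdot)$. Set $U(0)=0$.

The sets $\{U\le u\}=K_u$ are compact, and the sets $\{U<u\}=\{z<u,\ h(\cdot,u)<0\}$ are open. Thus $\mathcal D$ is open and $U$ is continuous.

Outside $\Sigma$ we have $\|\mathbf y+q\mathbf z\|=B>0$ at $u=U$. The functions $q$ and $B$ are even and analytic in $\theta$, so $h$ is smooth there. The implicit function theorem applies. ∎

Outside $\Sigma$, let $\mathbf g$ be the gradient of $h$ with respect to $\mathbf w$ on the unit sphere, taken at fixed $\mathbf y$, $s$ and $u$, and evaluated at $u=U(X)$. The feedback is

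$$\bar{\boldsymbol\omega}=-\omega_{\max}\,\mathbf w\times\frac{\mathbf g}{\|\mathbf g\|}. \tag{15}$$

Property 4 shows that $\mathbf g\ne0$. On $\Sigma$, every command of norm at most $\omega_{\max}$ is allowed. The resulting differential inclusion is upper semicontinuous with compact convex values, so it has solutions [16]. The claims below hold for all of them, and in particular for Filippov solutions.

**Property 4.** Let $X\in\mathcal D\setminus\Sigma$ and $u=U(X)$. Then $\mathbf g\neq0$. If $\|\mathbf d\|\le u$, the derivative of $h(\cdot,u)$ under (15) satisfies

$$\dot h\le-(u-\|\mathbf d\|). \tag{16}$$

*Proof.* *Step 1: Derivative of $h$ –* Write $\mathbf y=B\mathbf n-A\mathbf m$ with $\|\mathbf n\|=1$. If $z=0$, choose $\mathbf m=\mathbf n$. Define $c$ and $\lambda_\pm$ as in (14), and put

$$\nu=1-c^2=4\lambda_+\lambda_-,\qquad\langle f\rangle=\lambda_+f_++\lambda_-f_-,\qquad\bar G=\langle G\rangle>0,\qquad\bar S=\langle S\rangle .$$

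The polar and azimuthal components of $\mathbf g$ are $\lambda_+G_+-\lambda_-G_-$ and $q\sqrt\nu$. The vector $\hat{\mathbf g}=C\nabla_{\mathbf z}h$ has components $\lambda_+G_+-\lambda_-G_-$ and $qC\sqrt\nu$ along and across $\mathbf m$. In the same basis, $\mathbf y=(Bc-A,\ B\sqrt\nu)$.

Under (15), equation (1) gives $\mathbf g\cdot\dot{\mathbf w}\le-\|\mathbf g\|$. Therefore (2) gives

$$\dot h\le cz+\mathbf n\cdot\mathbf d_\perp-\|\mathbf g\|-(C+d_1)\frac{\mathbf k\cdot\hat{\mathbf g}}{1-\mathbf k\cdot\mathbf y}. \tag{17}$$

If $r=\infty$, then $\mathbf k=0$, $q\ge u$, and the polar component is $uc+z$. Hence $\|\mathbf g\|\ge c(uc+z)+q\nu\ge u+cz>0$, which proves (16).

From now on $r$ is finite. We have

$$\|\mathbf g\|^2=\bar G^2+D\nu>0,\qquad\|\hat{\mathbf g}\|^2=\|\mathbf g\|^2-A^2\nu. \tag{18}$$

*Step 2: The worst curvature –* Let $\Xi=r^2-\|\mathbf y\|^2>0$. The quadratic

$$F(\sigma)=r^2\sigma^2-\|\hat{\mathbf g}-\sigma\mathbf y\|^2=\Xi\sigma^2+2\sigma\,\hat{\mathbf g}\cdot\mathbf y-\|\hat{\mathbf g}\|^2$$

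has roots $-\sigma_b\le0\le\sigma_f$. Since $\|\mathbf k\|\le1/r$, each root $\sigma$ satisfies $|\mathbf k\cdot(\hat{\mathbf g}-\sigma\mathbf y)|\le|\sigma|$. It follows that

$$-\sigma_f\le\frac{\mathbf k\cdot\hat{\mathbf g}}{1-\mathbf k\cdot\mathbf y}\le\sigma_b. \tag{19}$$

By (8), $A\le\Gamma\theta$, and so $qC\le\Gamma$. Thus $\|\hat{\mathbf g}\|^2\le\Gamma^2(\max\lambda_\pm^2+\nu)\le\frac43\Gamma^2$, and

$$\sigma_f\le\frac{\|\hat{\mathbf g}\|}{r-R}\le\frac{0.616(1+4u)}{1+3.18u}<\frac34. \tag{20}$$

*Step 3: The main inequality –* Let $\Phi(\sigma)=C\sigma+u\sqrt{1+\sigma^2}$. We claim that

$$cz+\Phi(\sigma_f)\le\|\mathbf g\|. \tag{21}$$

On $[0,3/4]$, the function $\Phi$ is increasing, convex and Lipschitz with constant $M=1+3u/5$. By (7) and convexity, $cz+\Phi(\bar S)\le\bar G$. Set

$$\xi=\frac{\|\mathbf g\|-\bar G}M\ge0,\qquad\sigma=\bar S+\xi .$$

If (21) fails, then $0<\sigma<\sigma_f<3/4$, so $F(\sigma)<0$. We show that this is impossible.

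Direct expansion gives $\|\mathbf y\|^2=\langle Y^2\rangle=\langle Y\rangle^2+A^2\nu$ and

$$\hat{\mathbf g}\cdot\mathbf y=\langle GY\rangle-B(PS_m-Aj-qC)\nu,$$

$$\langle SY\rangle=\bar S\langle Y\rangle-Aj\nu,\qquad\langle SY^2\rangle=\bar S\langle Y^2\rangle-2ABj\nu .$$

Also $G=(r+Y)S$ implies $\langle SY\rangle=\bar G-r\bar S$. Combining these identities,

$$\hat{\mathbf g}\cdot\mathbf y=r\bar G-\Xi\bar S-BE\nu .$$

Substitute this and $\|\hat{\mathbf g}\|^2=(\bar G+M\xi)^2-A^2\nu$ into $F$. The result is

$$F(\sigma)=2(r-M)\bar G\xi+(\Xi-M^2)\xi^2+W+(A^2-2\sigma BE)\nu, \tag{22}$$

where, using $\langle Y\rangle=B-cA$ and $\bar S=S_m+cj$,

$$W=\bar S^2\langle Y^2\rangle-\langle SY\rangle^2=(A^2S_+S_-+2ABj\bar S)\nu\ge0 .$$

Since $r-M\ge4.4u\ge R^2$, we have $\Xi\ge rM$. By (18), the first two terms of (22) therefore sum to at least

$$\frac{r-M}M\big(2M\bar G\xi+M^2\xi^2\big)=\frac{r-M}MD\nu\ge\frac{11}4uD\nu .$$

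Now (9) gives $F(\sigma)\ge0$, a contradiction. This proves (21).

*Step 4: The virtual point moves forward –* Suppose $C+d_1\ge0$. By (17), (19) and the Cauchy–Schwarz inequality,

$$\dot h\le cz-\|\mathbf g\|+C\sigma_f+\|\mathbf d\|\sqrt{1+\sigma_f^2}. \tag{23}$$

Together with (21), this gives (16).

*Step 5: The virtual point moves backward –* Suppose $C+d_1<0$. The same argument gives

$$\dot h\le cz-\|\mathbf g\|-C\sigma_b+\|\mathbf d\|\sqrt{1+\sigma_b^2}.$$

This implies (23) whenever $\sigma_b-\sigma_f\le2C$, because then $\sqrt{1+\sigma_b^2}-\sqrt{1+\sigma_f^2}\le C(\sigma_b+\sigma_f)$. Since $\sigma_b-\sigma_f=2\hat{\mathbf g}\cdot\mathbf y/\Xi$, it remains to show that $\hat{\mathbf g}\cdot\mathbf y\le C\,\Xi$.

In the present case $u>C>\cos\beta$. Hence $u>1/\sqrt2$, $r>4$ and $\Xi>12$. From $B(\beta)=0$ and $\Gamma\le8/3$,

$$B\le\tfrac12\Gamma(\tfrac\pi2-\theta)\le2.1C,\qquad\|\hat{\mathbf g}\|\le3.1 .$$

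By (7), $G_-\le1-z+2S_-\le C+G_-/2$, so $G_-\le2C$. Therefore

$$\hat{\mathbf g}\cdot\mathbf y\le B\|\hat{\mathbf g}\|+AG_-\le11C<C\,\Xi.\qquad∎$$

The complete controller has three stages. It begins by choosing any $s_0$, namely the vehicle's own point if it starts on the path with zero error.

1. **Turn.** Turn at full rate toward $\mathbf f_1(s_0)$ until $\mathbf w=\mathbf f_1(s_0)$. If the two are initially opposite, first make a brief full-rate turn in any direction.
2. **Slide.** Initialize an offset $\mathbf o=\mathbf x-\mathbf p_d(s_0)$. Apply (15) with $\mathbf x-\mathbf o$ in place of $\mathbf x$, and let $\dot{\mathbf o}=-(\bar u-U)\mathbf o/\|\mathbf o\|$ until $\mathbf o=0$.
3. **Follow.** Apply (15).

It uses only the path, the relative pose $(\mathbf x,\mathbf w)$, and the constants $r,v,\Omega,\omega_{\max}$.

### C. Optimality

**Theorem 1** (Optimal MPF gain).

(i) Under Assumption 1, from every initial state, the controller reaches its last stage in finite time and

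$$\limsup_{t\to\infty}\|\mathbf y\|\le R(u),\qquad\limsup_{t\to\infty}\theta\le\arcsin u,\qquad u:=\limsup_{t\to\infty}\|\mathbf d\| .$$

From zero initial error, both bounds hold at all times with $u=\|\mathbf d\|_\infty$. If $\mathbf d$ is eventually zero, both errors vanish in finite time.

(ii) Let the path be a circle of radius $r$, or a line if $r=\infty$, and let $0<u<\bar u$. For every causal controller and every initial state there is a piecewise constant disturbance with $\|\mathbf d\|\le u$ such that

$$\limsup_{t\to\infty}\operatorname{dist}\big(\mathbf x(t),\mathbf p_d(\mathbb R)\big)\ge R(u).$$

*Proof.* *Step 1: ISS Lyapunov function –* Let $V=R(U)$. We show that, under (15), on any interval $[t_1,t_2]$ where $\|\mathbf d\|\le U$,

$$V(t_2)-V(t_1)\le-\frac{15}{17}\int_{t_1}^{t_2}(U-\|\mathbf d\|)\,dt. \tag{24}$$

Outside $\Sigma$, differentiate $h(X,U)=0$. By (14) and (8), $0<-\partial_uh\le\frac{17}{15}R'(U)$. So (16) gives the differential form of (24).

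Let $\mathcal E\subset[t_1,t_2]$ be the closed set of times spent in $\Sigma$. On $\mathcal E$ we have $V=\|\mathbf y\|$, and $\mathbf z$ has length $U$ and points opposite to $\mathbf y$. By (2), whatever the command,

$$\tfrac d{dt}\|\mathbf y\|\le-(U-\|\mathbf d\|)\quad\text{almost everywhere on }\mathcal E .$$

Between the first and last points of $\mathcal E$, the increment of $V$ equals that of the absolutely continuous function $\|\mathbf y\|$. Split this increment into an integral over $\mathcal E$ and the increments over the complementary intervals. On each such interval the increments of $\|\mathbf y\|$ and $V$ agree, and the smooth estimate applies. It also applies before the first point and after the last. Adding the contributions proves (24).

*Step 2: Global convergence –* In the first stage, the angle to $\mathbf f_1(s_0)$ decreases at rate at least $1$. The second stage starts with $U=0$.

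Let $u_1=\|\mathbf d\|_\infty$. The point $\mathbf x-\mathbf o$ obeys (1) with disturbance $\mathbf d-\dot{\mathbf o}$, whose norm is at most $u_1+\bar u-U$. This is at most $U$ whenever $U\ge(u_1+\bar u)/2$. By (24), $U$ never exceeds $(u_1+\bar u)/2$. The offset therefore shrinks at speed at least $(\bar u-u_1)/2$, and vanishes in finite time.

In the last stage, (24) shows that $U$ never exceeds the larger of $u_1$ and its initial value. So solutions exist for all time. It also shows that $\limsup U\le\limsup\|\mathbf d\|$. The error bounds follow from (13). If $\mathbf d=0$, then (24) and $R(U)=O(U^2)$ make $V$ decrease at a rate at least proportional to $\sqrt V$, so $V$ vanishes in finite time. This proves (i).

*Step 3: Reduction of the lower bound to a shell –* Let $r$ be finite, and put the origin at the center of the circle. Write

$$\mathbf x=\varrho\,\mathbf e_r,\qquad\mathbf w=\sin\vartheta\,\mathbf e_r+\cos\vartheta\,\mathbf e_t,\qquad|\vartheta|\le\pi/2,$$

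with $\mathbf e_r,\mathbf e_t$ orthonormal. The vehicle is free to leave the plane of the circle, but its distance to the circle is at least $|\varrho-r|$. For any steering,

$$\dot\varrho=\sin\vartheta+\mathbf d\cdot\mathbf e_r,\qquad\dot\vartheta\ge-1+\frac{\cos\vartheta+\mathbf d\cdot\mathbf e_t}\varrho\quad(|\vartheta|<\pi/2). \tag{25}$$

Fix a small $\varepsilon>0$. We force $|\varrho-r|\ge R-O(\varepsilon)$ in finite time. We may assume that $|\varrho-r|\le R$ throughout, since otherwise this is already achieved.

*Step 4: The worst disturbance –* First apply $\mathbf d=-u\mathbf e_r$. While $\vartheta<\beta-\varepsilon$, the radius decreases at a rate bounded away from zero. Hence $\vartheta\ge\beta-\varepsilon$ occurs within a bounded time. At that time, by (8),

$$f:=\varrho-r-Y(\min\{\vartheta,\beta\})\ge-\Gamma\varepsilon .$$

Next apply $\mathbf d=u(\cos\delta\,\mathbf e_r+\sin\delta\,\mathbf e_t)$. Here $\delta=\delta(\vartheta)$ is the angle of Property 1, extended linearly on $[\beta,\pi/2]$ so that $\delta(\pi/2)=0$. By (6), $\dot\varrho=\ell\sin\delta$ for $|\vartheta|\le\beta$, while $\dot\varrho\ge u$ for $\vartheta\ge\beta$. So $\dot\varrho$ is bounded below by a positive constant as long as $\vartheta\ge-\beta+\varepsilon$. Thus $\vartheta=-\beta+\varepsilon$ occurs within a bounded time.

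During this phase, $\dot f\ge0$ wherever $f\le0$. For $\vartheta\ge\beta$ this is clear. For $\vartheta<\beta$, equations (25), (6) and (7) give

$$\dot f\ge\ell\sin\delta+G\Big(-1+\frac{\cos\vartheta+u\sin\delta}{r+Y}\Big)=\ell\sin\delta-G\,\frac{\ell\cos\delta}{r+Y}=0 .$$

At the end of the phase, $\varrho-r\ge Y(-\beta+\varepsilon)-\Gamma\varepsilon\ge R-2\Gamma\varepsilon$.

*Step 5: Causality and repetition –* Apply both disturbance laws by sample and hold, so that their interaction with any causal controller is well defined. The laws are uniformly continuous on the compact sets in use, and $\|\dot{\mathbf x}\|\le2$, $\|\dot{\mathbf w}\|\le1$. The errors in the differential inequalities therefore tend uniformly to zero with the sampling period. Since both phases have bounded duration, a small enough period costs at most another $\varepsilon$.

Repeat the construction with $\varepsilon\to0$, with a unit pause between rounds. This proves (ii) for finite $r$.

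For a line through the origin, take a fixed unit normal $\mathbf e_r$, replace $\varrho-r$ by $\mathbf x\cdot\mathbf e_r$, and use $\delta=0$. Then $\dot\vartheta\ge-1$, so $\dot f=(u+\sin\vartheta)(1+\dot\vartheta)\ge0$ for $|\vartheta|<\beta$. The rest is unchanged. ∎

**Remark 1.** Equation (3) has a solution $\chi\le\pi/2$ only if $r\ge\cos\beta+u(\beta+\pi/2)$, which is at least $1+\pi u/2$. So the formula itself needs a curvature margin proportional to $u$. The range between this threshold and $r=1+5u$ is not settled here.

**Remark 2.** Theorem 1 bounds the position and attitude errors. If $u<1/\sqrt2$, then (2) also shows that $\dot s$ is eventually bounded below by a positive constant. No rate of progress is claimed for larger $u$.

## IV. 3D Moving Path Following with Known Target Motion

Now $\mathbf v_t(t)$ and $\boldsymbol\omega_T(t)$ are available to the controller, and the only unknown velocity disturbance is the wind. Let $\mathbf d_0(s,t)=-\mathbf v_t-\boldsymbol\omega_T\times\mathbf p_d(s)$. In still air, exact forward following requires the steady state heading of [1],

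$$\mathbf w_d=\sqrt{1-\|\mathbf d_{0\perp}\|^2}\,\mathbf f_1-\mathbf d_{0\perp}.$$

Let $\mathbf a_d(s,t)$ be the inertial acceleration of the exact motion through $(s,t)$. It is orthogonal to $\mathbf w_d$.

**Assumption 2.** The path $\mathbf p_d$ and its first three derivatives are bounded. So are $\mathbf v_t$, $\boldsymbol\omega_T$ and their first two derivatives. Moreover $\sup\|\mathbf d_{0\perp}\|<1$ and $\sup\|\mathbf a_d\|<1$.

The non-strict forms of the last two conditions are necessary to guarantee exact following from every point of the moving path.

**Definition 3** (Spare acceleration). Let

$$\mu(s,t)=\min_{\mathbf n\perp\mathbf f_1,\ \|\mathbf n\|=1}\Big[\sqrt{1-(\mathbf n\cdot\mathbf w_d)^2}-\mathbf n\cdot\mathbf a_d\Big],\qquad\mu_0=\inf_{s,t}\mu(s,t).$$

Since $\mu\ge(\mathbf w_d\cdot\mathbf f_1)(1-\|\mathbf a_d\|)$, Assumption 2 gives $\mu_0>0$.

**Theorem 2** (Sharp gust gain of a given moving path). Let Assumption 2 hold. The implied constants below depend only on its bounds.

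(i) There are $u_0>0$ and a controller, independent of the gust level, such that from every initial state and for $\|\boldsymbol\eta\|_\infty<u_0$,

$$\limsup_{t\to\infty}\|\mathbf y\|\le\frac{u^2}{\mu_0}\big(1+O(u)\big),\qquad u:=\limsup_{t\to\infty}\|\boldsymbol\eta\| .$$

From zero initial error, meaning $\mathbf y=0$ and $\mathbf w=\mathbf w_d$, the bound holds at all times with $u=\|\boldsymbol\eta\|_\infty$. In still air the error vanishes in finite time.

(ii) For every small $u$ there are a starting time and a zero-error initial state with the following property. Against any causal controller, even one that knows the whole future target motion, some wind with $\|\boldsymbol\eta\|\le u$ forces

$$\sup_t\|\mathbf y\|\ge\frac{u^2}{\mu_0}\big(1-O(\sqrt u)\big).$$

*Proof.* *Step 1: Error kinematics –* Put $\mathbf e=\mathbf z+\mathbf d_{0\perp}$. For small $\mathbf y,\mathbf e,\boldsymbol\eta$, equations (1) and (2) give

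$$\begin{aligned}\dot{\mathbf y}&=\mathbf e+\boldsymbol\eta_\perp+O(\|\mathbf y\|),\\ \dot{\mathbf e}&=\big((\bar{\boldsymbol\omega}+\tilde{\boldsymbol\omega})\times\mathbf w-\mathbf a_d\big)_\perp+O(\|\mathbf y\|+\|\mathbf e\|+\|\boldsymbol\eta\|).\end{aligned} \tag{26}$$

Indeed, the part of $\dot{\mathbf e}$ that does not involve steering is uniformly Lipschitz in $(\mathbf y,\mathbf e,\boldsymbol\eta)$ near zero. Its value at zero is $-\mathbf a_{d\perp}$, because $\dot{\mathbf e}=0$ on an exact motion. Also $\mathbf w=\mathbf w_d+O(\|\mathbf e\|)$.

*Step 2: ISS Lyapunov function –* For $u\ge\|\mathbf e\|$ let

$$h=\|\mu_0\mathbf y+u\mathbf e\|-\tfrac12\big(u^2-\|\mathbf e\|^2\big).$$

This is strictly decreasing in $u$ and nonnegative at $u=\|\mathbf e\|$. As in Property 3, its zero $U$ is continuous, and smooth outside $\Sigma=\{\mu_0\mathbf y=-\|\mathbf e\|\mathbf e\}$. Moreover

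$$\mu_0\|\mathbf y\|\le U\|\mathbf e\|+\tfrac12\big(U^2-\|\mathbf e\|^2\big)\le U^2 .$$

Outside $\Sigma$, let $\mathbf n$ be the direction of $\mu_0\mathbf y+U\mathbf e$, and let $\mathbf q=U\mathbf n+\mathbf e$. Then $0<U+\mathbf n\cdot\mathbf e\le\|\mathbf q\|\le2U$. Apply (15) with $\mathbf g=\mathbf q-(\mathbf q\cdot\mathbf w)\mathbf w$.

Let $\|\boldsymbol\eta\|\le U$, with $U$ small. Equation (26) and Definition 3, used in the direction $-\mathbf q/\|\mathbf q\|$, give $\mathbf q\cdot\dot{\mathbf e}\le-\mu_0\|\mathbf q\|+O(U^2)$. Hence, at fixed $u=U$,

$$\dot h=\mu_0\mathbf n\cdot\dot{\mathbf y}+\mathbf q\cdot\dot{\mathbf e}\le-\mu_0\big(\phi(U)-\|\boldsymbol\eta\|\big),\qquad\phi(U):=U-LU^2,$$

for a constant $L$. Also $0<-\partial_uh=U-\mathbf n\cdot\mathbf e\le2U$. So $V=U^2/\mu_0$ satisfies

$$\dot V\le-\big(\phi(U)-\|\boldsymbol\eta\|\big)\qquad\text{whenever }\|\boldsymbol\eta\|\le\phi(U).$$

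On $\Sigma$ we have $V=\|\mathbf y\|$, and (26) gives the same bound for $\frac d{dt}\|\mathbf y\|$, after enlarging $L$. The integrated inequality follows as in Step 1 of Theorem 1.

*Step 3: Global convergence –* Choose $U_0$ so small that these estimates hold and $\phi'\ge1/2$ on $[0,U_0]$. Set $u_0=\phi(U_0)$.

First turn toward the inertial heading of one exact motion. That heading turns at rate at most $\sup\|\mathbf a_d\|<1$, so it is matched in finite time.

Then apply the feedback to $\mathbf p-\mathbf o$, where the inertial offset $\mathbf o$ initially places this point on the exact motion. Shrink $\mathbf o$ at speed $u_0-\phi(U)$. This acts as an additional wind. As in Step 2 of Theorem 1, $\phi(U)\le(u_0+\|\boldsymbol\eta\|_\infty)/2$, and the offset vanishes in finite time.

Afterwards $\limsup U\le\phi^{-1}(u)=u+O(u^2)$. From zero error, $U\le\phi^{-1}(\|\boldsymbol\eta\|_\infty)$ at all times. In still air, $V$ decreases at rate at least $U/2=\sqrt{\mu_0V}/2$. This proves (i).

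*Step 4: Lower bound –* Start on the exact motion at a point where $\mu\le\mu_0+\sqrt u$. Let $\mathbf n$ be the minimizer in Definition 3 there, and keep its normal coordinates fixed. Let $\mathbf n_0$ be its initial value as a vector in $\{T\}$.

Consider a time interval of length $2\sqrt u$. We may assume $\|\mathbf y\|\le u^2/\mu_0$ on it, since otherwise (ii) holds. On this interval $\|\mathbf e\|=O(\sqrt u)$. Since $\mathbf w_d$ and $\mathbf a_d$ are Lipschitz in $(s,t)$, equation (26) gives, for any steering,

$$\mathbf n\cdot\dot{\mathbf e}\le\mu_0+O(\sqrt u).$$

Apply $\boldsymbol\eta=u\mathbf n_0$. Then $\mathbf n\cdot\dot{\mathbf y}=\mathbf n\cdot\mathbf e+u+O(u^{3/2})$. The bound on $\mathbf y$ forces $\mathbf n\cdot\mathbf e\le-u+L_1u^{3/2}$ within time $\sqrt u$, for a constant $L_1$.

At the first such time, reverse the wind. At a time $\tau\le2u/\mu_0$ after the reversal,

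$$\mathbf n\cdot\dot{\mathbf y}\le-2u+\mu_0\tau+O(u^{3/2}).$$

Thus $\mathbf n\cdot\mathbf y$ drops by at least $2u^2/\mu_0-O(u^{5/2})$. At one of the two ends of this drop, $\|\mathbf y\|$ is at least half that amount. ∎

**Remark 3.** For a stationary path with maximal curvature $1/r$, one has $\mu_0=1-1/r$. Expanding (3) gives $R(u)\sim u^2/(1-1/r)$, so the two theorems agree to leading order.

## V. Numerical Values

The table evaluates (3) for the airspeed $v=15$ m/s used in [1] and a guaranteed turn rate $\Omega=0.5$ rad/s. The turning radius is 30 m. The entries are values of the formula, not simulation results.

| Bound on $\lVert\mathbf d\rVert$ | Straight path | Radius of curvature at least 180 m |
|---|---|---|
| 3 m/s | 1.21 m | 1.45 m |
| 7.5 m/s | 7.85 m | 9.40 m |
| 12 m/s | 22.3 m | 26.5 m |

Within each column, one controller guarantees all three values, and no causal controller improves any of them over that class of paths.

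## VI. Conclusion

For paths of curvature at most $1/r$ and disturbance levels below $\min\{1,(r-1)/5\}$, the optimal worst-case gain of three dimensional MPF is the function (3). One saturated controller attains it at all these levels from relative pose measurements. When the target motion is smooth and known and Assumption 2 holds, the optimal small-gust error is, to leading order, the squared gust speed divided by the spare cross-track acceleration. The law is discontinuous, and the analysis assumes exact pose measurements. The tighter paths of Remark 1, and the exact cost of sensor noise and autopilot dynamics, remain open.
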